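\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

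\title[Dual averaging in population games]
{A short proof of the convergence of\\ dual averaging in population games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hadikhanloo, Laraki, Mertikopoulos and Sorin proved that discrete-time dual
averaging converges to a globally evolutionarily stable state from any initial
condition, and to an evolutionarily stable state from nearby ones. We give a
short, self-contained proof of this theorem. After a shift of the usual energy,
the global and the local statements both follow from the single inequality
$L_n\le\max\{0,L_{n-1}-\theta\}$. The argument also removes three of the
original hypotheses: strong convexity of the regularizer, the reciprocity
condition, and monotonicity of the learning rate.
\end{abstract}

\maketitle

%======================================================================
\section{Introduction}

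Evolutionary stability was introduced by Maynard Smith and Price \cite{MSP73} as
a static test of resistance to invasion, but much of its interest is dynamic:
stable states attract nearby orbits of the replicator equation \cite{TJ78,HSS79}.
It is natural to ask the same of populations that learn in discrete time. For
Nesterov's \emph{dual averaging} \cite{Nes09}, also called ``follow the
regularized leader'', Hadikhanloo, Laraki, Mertikopoulos and Sorin \cite{HLMS}
gave a positive answer. Their main convergence result
\cite[Theorem~5.3]{HLMS} says that, if the learning rate vanishes slowly, the
population state itself converges to an evolutionarily stable state, globally or
locally according to the type of stability.

The purpose of this paper is to give a simpler proof of that theorem. The only
earlier proof that we know is the original one, which has three components. The
first is an energy inequality for strongly convex regularizers, quoted without
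proof from H\'eliou et al.\ \cite{HMMR20}. The second is a trapping lemma, proved
by a case analysis on two nested zones around the stable state. The third is a
recurrence lemma, proved by contradiction with a telescoping sum and the
Stolz--Ces\`aro theorem. The same pattern of recurrence followed by trapping is
used for related schemes by Mertikopoulos and Zhou \cite{MZ19} and by Hsieh,
Antonakopoulos and Mertikopoulos \cite{HAM21}. Here, one lemma replaces all three
components.

\para{Overview of the paper}
Sections~\ref{sec:prelims} and~\ref{sec:dynamics} fix the setting.
Section~\ref{sec:cont} shows the idea in continuous time and is not needed
afterwards. The theorem is stated and proved in Section~\ref{sec:disc}, whose only
input is the elementary Lemma~\ref{lem:coupling}, proved in the appendix. The
simplification has two sources:
\begin{enumerate}[label={\itshape\alph*\upshape)}]
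\item
We subtract the target accuracy from the energy, and we classify a step by the
sign of the result \emph{at the end} of the step. Only the steps that end at a
positive value need an estimate, and each of them lowers the energy by a fixed
amount. This gives recurrence and trapping at once, with no inner zone.
\item
We do not estimate the discretization error. The change in energy contains a
negative term that penalizes any gap between consecutive states, with a weight
that tends to infinity. By compactness, it is then enough to check the sign when
the two states coincide, and there it is given by the definition of evolutionary
stability.
\end{enumerate}

Several ingredients are taken from earlier work. The Fenchel coupling is due to
Mertikopoulos and Sandholm \cite{MS16}. The unshifted energy is the one used in
\cite{HLMS}, after \cite{Nes09} and Kwon and Mertikopoulos \cite{KM17}, and the
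way we split its increment is standard in online learning; see McMahan
\cite{McM17}. The midpoint gap $J$ below is the Jensen difference of Burbea and
Rao \cite{BR82}, and the compactness step is the argument behind Dini's theorem.
Finally, Lemma~\ref{lem:coupling} adapts to nonsmooth regularizers two facts
about Bregman divergences that are found in Kiwiel \cite{Kiw97} and Pauwels
\cite{Pau23}, the latter building on Tseng and Bertsekas \cite{TB91}. In
particular, the reflection used in its proof appears in \cite[Lemma~4]{Pau23}.
Section~\ref{sec:extensions} discusses the scope of the argument.

%======================================================================
\section{Preliminaries}
\label{sec:prelims}

\subsection{Population games and stability}

A \emph{population game} consists of a finite set $\cA$ of pure strategies and a
continuous payoff field $v\colon\cX\to\R^{\cA}$, where $\cX=\Delta(\cA)$ is the
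simplex of population states. Neighborhoods and open sets are relative to $\cX$.

\begin{definition}
A state $\eq$ is an \emph{evolutionarily stable state} (ESS) if it has a
neighborhood $\cU$ such that
\begin{equation}
\label{eq:ESS}
\tag{ESS}
\ip{v(x)}{x-\eq}<0
\qquad\text{for all } x\in\cU\setminus\{\eq\}.
\end{equation}
It is a \emph{globally evolutionarily stable state} (GESS) if this holds with
$\cU=\cX$.
\end{definition}

This is the variational form of the definition \cite{HSS79}, which is also the
form used in the proofs of \cite{HLMS}. Shrinking $\cU$ if necessary, we always
take it to be compact.

\subsection{Regularization}

A \emph{regularizer} is a continuous, strictly convex function
$h\colon\cX\to\R$. For $y\in\R^{\cA}$ and $p\in\cX$, its conjugate, \emph{choice
map} and \emph{Fenchel coupling} are
\begin{gather*}
h^{\ast}(y)=\max_{z\in\cX}\{\ip{y}{z}-h(z)\},
\qquad
Q(y)=\operatorname*{arg\,max}_{z\in\cX}\{\ip{y}{z}-h(z)\},\\
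F(p,y)=h(p)+h^{\ast}(y)-\ip{y}{p}.
\end{gather*}
We also set $H=\max h-\min h$ and
\[
J(x,z)=h(x)+h(z)-2h\Bigl(\frac{x+z}{2}\Bigr).
\]
The function $J$ is continuous and symmetric, vanishes if $x=z$, and is positive
otherwise. The next lemma says that $F(p,y)$ is small exactly when $Q(y)$ is
close to $p$.

\begin{lemma}
\label{lem:coupling}
Let $h$ be a regularizer and let $p\in\cX$.
\begin{enumerate}[label={\upshape(\alph*)}]
\item
$F(p,y)\ge J(p,Q(y))$ for all $y$. Consequently, for every neighborhood $\cW$ of
$p$ there is $\eps>0$ such that $F(p,y)\le\eps$ implies $Q(y)\in\cW$.
\item
For every $\eps>0$ there is an open neighborhood $\cV_\eps$ of $p$ such that
$Q(y)\in\cV_\eps$ implies $F(p,y)\le\eps$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:coupling}. In Sections~\ref{sec:cont}
and~\ref{sec:disc}, $\cV_\eps$ refers to $p=\eq$.

%======================================================================
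\section{Dynamics}
\label{sec:dynamics}

\subsection{Discrete time}

Given learning rates $\eta_n>0$, $n\ge0$, and an initial score $S_0\in\R^{\cA}$,
\emph{dual averaging} starts from the state $X_1=Q(\eta_0S_0)$ and iterates
\begin{equation}
\label{eq:DA}
\tag{DA}
S_n=S_{n-1}+v(X_n),
\qquad
X_{n+1}=Q(\eta_nS_n),
\qquad n=1,2,\dotsc
\end{equation}
We write $\delta_n=1/\eta_n-1/\eta_{n-1}$.

\subsection{Continuous time}

For a positive learning rate $\eta_t$ of class $C^1$, the corresponding dynamics
are
\begin{equation}
\label{eq:DAD}
\tag{DAD}
\dot y_t=v(x_t),
\qquad
x_t=Q(\eta_ty_t),
\qquad t\ge0,
\end{equation}
and we write $\delta_t=\frac{d}{dt}(1/\eta_t)$.

%======================================================================
\section{Analysis and results in continuous time}
\label{sec:cont}

The effect of shifting the energy is easiest to see when there is no
discretization. The following is a version of \cite[Theorem~4.5]{HLMS}; see
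Section~\ref{sec:rate} for the hypothesis on the learning rate.

\begin{proposition}
\label{prop:cont}
If $\eq$ is a GESS and $\delta_t\to0$, then $x_t\to\eq$ along every solution of
\eqref{eq:DAD}.
\end{proposition}

\begin{proof}
Fix $\eps>0$ and let $L_t=[F(\eq,\eta_ty_t)-\eps]/\eta_t$. The conjugate
$h^{\ast}$ is $C^1$ with $\nabla h^{\ast}=Q$ \cite[\S\S23--25]{Roc70}, so
\[
\dot L_t=\ip{v(x_t)}{x_t-\eq}-\delta_t\,[h(x_t)-h(\eq)+\eps].
\]
By compactness, there is $c>0$ such that $\ip{v(x)}{x-\eq}\le-2c$ on
$\cX\setminus\cV_\eps$. If $L_t>0$, then $x_t\notin\cV_\eps$, so $\dot L_t\le-c$
provided that $t$ is large. Hence $L_t\le0$ from some time on, that is,
$F(\eq,\eta_ty_t)\le\eps$. Since $\eps$ is arbitrary,
Lemma~\ref{lem:coupling}(a) gives $x_t\to\eq$.
\end{proof}

%======================================================================
\section{Analysis and results in discrete time}
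\label{sec:disc}

We come to the main theorem.

\begin{theorem}
\label{thm:main}
Let $h$ be any regularizer, and let $X_n$ be generated by \eqref{eq:DA} with
$\eta_n\to0$ and $\delta_n\to0$.
\begin{enumerate}[label={\upshape(\alph*)}]
\item
If $\eq$ is a GESS, then $X_n\to\eq$ for every initialization.
\item
If $\eq$ is an ESS, there are a neighborhood $\cV$ of $\eq$ and a constant
$\theta>0$, depending only on $v$, $h$ and $\eq$, such that $X_n\to\eq$ whenever
$X_1\in\cV$ and $\max\{\eta_n,|\delta_n|\}\le\theta$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

Theorem~5.3 of \cite{HLMS} is the special case in which $\eta_n$ is
non-increasing (so that $|\delta_n|=\delta_n$), $h$ is strongly convex, and $h$
satisfies the \emph{reciprocity condition} that $Q(y_n)\to p$ implies
$F(p,y_n)\to0$. As in that paper, the theorem applies to strictly monotone games,
those with $\ip{v(x)-v(z)}{x-z}<0$ for $x\ne z$. Indeed, the equilibrium $\eq$ of
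such a game is a GESS, because $\ip{v(x)}{x-\eq}<\ip{v(\eq)}{x-\eq}\le0$ for
$x\ne\eq$.

\begin{corollary}
In a strictly monotone game, \eqref{eq:DA} converges to the equilibrium for every
regularizer and every learning rate $\eta_n\propto n^{-r}$, $n\ge1$, with
$0<r<1$.
\end{corollary}

To prove the theorem, fix an ESS $\eq$ and a compact neighborhood $\cU$ on which
\eqref{eq:ESS} holds. For $\eps>0$, define the \emph{shifted energy}
\[
L_n=\frac{F(\eq,\eta_nS_n)-\eps}{\eta_n},
\qquad n\ge0.
\]
Both parts of the theorem follow from one estimate.

\begin{lemma}
\label{lem:descent}
For every $\eps>0$ there is $\theta>0$, independent of $n$, $S_0$ and the
learning rates, such that
\begin{equation}
\label{eq:descent}
L_n\le\max\{0,\,L_{n-1}-\theta\}
\end{equation}
whenever $X_n\in\cU$ and $\max\{\eta_n,|\delta_n|\}\le\theta$.
\end{lemma}

\begin{proof}
By the definition of $F$, the number $L_n$ is the maximum over $\cX$ of
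\[
\varphi_n(z)=\ip{S_n}{z-\eq}-\frac{h(z)-h(\eq)+\eps}{\eta_n}.
\]
It is attained at $X_{n+1}$, and $L_n-\varphi_n(z)=F(z,\eta_nS_n)/\eta_n$ for all
$z$. We use this identity at stage $n-1$, and then Lemma~\ref{lem:coupling}(a):
\begin{align*}
L_n-L_{n-1}
&=(\varphi_n-\varphi_{n-1})(X_{n+1})
  -F(X_{n+1},\eta_{n-1}S_{n-1})/\eta_{n-1}\\
&\le\ip{v(X_n)}{X_{n+1}-\eq}+(H+\eps)|\delta_n|-J(X_n,X_{n+1})/\eta_{n-1}.
\end{align*}
If $\max\{\eta_n,|\delta_n|\}\le\theta$, then
$1/\eta_{n-1}=1/\eta_n-\delta_n\ge1/\theta-\theta$, and therefore
\begin{equation}
\label{eq:g}
L_n-L_{n-1}+\theta\le g_\theta(X_n,X_{n+1}),
\end{equation}
where
\[
g_\theta(x,z)=\ip{v(x)}{z-\eq}+(H+\eps+1)\theta-(1/\theta-\theta)J(x,z).
\]

As $\theta\downarrow0$, the continuous functions $g_\theta$ decrease to $-\infty$
where $x\ne z$, and to $\ip{v(x)}{x-\eq}$ where $x=z$. By \eqref{eq:ESS}, the
limit is negative at every point of the compact set
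$\cK=\cU\times(\cX\setminus\cV_\eps)$. The nested open sets $\{g_\theta<0\}$ thus
cover $\cK$, so one of them contains it. Fix the corresponding $\theta$.

If $L_n\le0$, there is nothing to prove. If $L_n>0$, then
$X_{n+1}\notin\cV_\eps$ by Lemma~\ref{lem:coupling}(b). Hence
$(X_n,X_{n+1})\in\cK$, and \eqref{eq:g} gives $L_n\le L_{n-1}-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the global statement and then reduce the local one to it.

\para{Global case}
Take $\cU=\cX$ and fix $\eps>0$. Then \eqref{eq:descent} holds for all large $n$,
so $L_n$ drops by at least $\theta$ per step until it is nonpositive, and it stays
nonpositive afterwards. Thus $F(\eq,\eta_nS_n)\le\eps$ for all large $n$. Since
$\eps$ is arbitrary, Lemma~\ref{lem:coupling}(a) gives $X_n\to\eq$.

\para{Local case}
The same argument applies as soon as $X_n\in\cU$ for all $n$. To ensure this, use
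Lemma~\ref{lem:coupling}(a) to choose one $\eps>0$ such that $F(\eq,y)\le\eps$
implies $Q(y)\in\cU$. For this $\eps$, let $\cV=\cV_\eps$ and take $\theta$ from
Lemma~\ref{lem:descent}. If $X_1\in\cV$, then $L_0\le0$. If $L_{n-1}\le0$, then
$X_n\in\cU$, so $L_n\le0$ by \eqref{eq:descent}. By induction, $X_n\in\cU$ for
all $n$.
\end{proof}

\begin{remark*}
The global case uses \eqref{eq:DA} only for large $n$, so it also allows $X_1$ to
be chosen independently of $S_0$. In the local case, $\cU$ can be taken as small
as we wish, so the proof also shows that $\eq$ is stable for small $\eta_n$ and
$|\delta_n|$.
\end{remark*}

%======================================================================
\section{Extensions and concluding remarks}
\label{sec:extensions}

\subsection{Other state spaces}

The shape of $\cX$ matters only in Lemma~\ref{lem:coupling}(b), through the fact
that $2x-p\in\cX$ for all $x\in\cX$ near $p$. This holds in any polytope: the
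point $2x-p$ satisfies every constraint that is tight at $p$, and it satisfies
the others by continuity. Theorem~\ref{thm:main} therefore holds on polytopes,
and in particular for multi-population games. On a general compact convex set,
Lemma~\ref{lem:coupling}(b) is a restatement of the reciprocity condition. If
that condition is assumed, the proof goes through unchanged, which covers the
extensions of the theorem described in \cite[Section~6.3]{HLMS}.

\subsection{The condition on the learning rate}
\label{sec:rate}

The hypothesis $\delta_n\to0$ implies $n\eta_n\to\infty$, but it cannot be
replaced by this weaker property. The same is true in continuous time. In the
July 2021 version of \cite{HLMS}, Theorem~4.5 is stated for non-increasing
$\eta_t$ with $t\eta_t\to\infty$, while its proof uses
$\dot\eta_t/\eta_t^2\to0$. The following example explains why
Proposition~\ref{prop:cont} assumes the latter.

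\begin{example}
Take two strategies, $h(x)=x_1\log x_1+x_2\log x_2$, and $v(x)=\eq-x$ with
$\eq=(2/3,1/3)$, which is a GESS. Let $\eta_t$ be smooth and non-increasing, with
$\eta_t=2^{-k}$ on $[4^k,4^{k+1}-1]$ for every $k\ge0$. Then $t\eta_t\to\infty$.
Under \eqref{eq:DAD},
\[
\rho_t:=\log(x_{1,t}/x_{2,t})=\eta_t\,(y_{1,t}-y_{2,t}).
\]
Since $\dot y_t$ is bounded, $\rho_{4^k}=\tfrac12\rho_{4^k-1}+O(2^{-k})$. Hence
$\rho_t$ cannot tend to $\log2$, and $x_t$ does not converge to $\eq$.
Restricting $\eta_t$ to integer times gives the same conclusion for
\eqref{eq:DA}.
\end{example}

%======================================================================
\appendix
\section{Properties of the Fenchel coupling}
\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $x=Q(y)$ and $f=F(\cdot,y)$. By definition, $f\ge0$ on $\cX$ and $f(x)=0$.
Since $f-h$ is affine,
\[
J(p,q)=f(p)+f(q)-2f\Bigl(\frac{p+q}{2}\Bigr)
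\qquad\text{for all } q\in\cX.
\]

(a) Taking $q=x$ gives $J(p,x)\le f(p)=F(p,y)$. The second assertion follows
because, by compactness, $J(p,\cdot)$ is bounded away from $0$ outside $\cW$.

(b) The states $x$ with $x_\alpha>p_\alpha/2$ for all $\alpha$ in the support of
$p$ form an open neighborhood of $p$, on which $2x-p\in\cX$. If $x=Q(y)$ lies in
it, taking $q=2x-p$ gives $F(p,y)=f(p)\le J(p,2x-p)$. This bound is a continuous
function of $x$ alone and vanishes at $x=p$. Let $\cV_\eps$ be the part of the
neighborhood where it is less than $\eps$.
\end{proof}

%======================================================================
\begin{thebibliography}{99}

\bibitem{BR82}
J.~Burbea and C.~R. Rao.
On the convexity of some divergence measures based on entropy functions.
\emph{IEEE Transactions on Information Theory}, 28:489--495, 1982.

\bibitem{HLMS}
S.~Hadikhanloo, R.~Laraki, P.~Mertikopoulos, and S.~Sorin.
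Learning in nonatomic games, Part~I: Finite action spaces and population games.
\emph{Journal of Dynamics and Games}, 2022, doi:10.3934/jdg.2022018.
Numbering follows arXiv:2107.01595, July 2021.

\bibitem{HMMR20}
A.~H\'eliou, M.~Martin, P.~Mertikopoulos, and T.~Rahier.
Online non-convex optimization with imperfect feedback.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{HSS79}
J.~Hofbauer, P.~Schuster, and K.~Sigmund.
A note on evolutionary stable strategies and game dynamics.
\emph{Journal of Theoretical Biology}, 81:609--612, 1979.

\bibitem{HAM21}
Y.-G. Hsieh, K.~Antonakopoulos, and P.~Mertikopoulos.
Adaptive learning in continuous games: Optimal regret bounds and convergence to
Nash equilibrium.
In \emph{Conference on Learning Theory}, 2021. arXiv:2104.12761.

\bibitem{Kiw97}
K.~C. Kiwiel.
Free-steering relaxation methods for problems with strictly convex costs and
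linear constraints.
\emph{Mathematics of Operations Research}, 22:326--349, 1997.

\bibitem{KM17}
J.~Kwon and P.~Mertikopoulos.
A continuous-time approach to online optimization.
\emph{Journal of Dynamics and Games}, 4:125--148, 2017.

\bibitem{MSP73}
J.~Maynard Smith and G.~R. Price.
The logic of animal conflict.
\emph{Nature}, 246:15--18, 1973.

\bibitem{McM17}
H.~B. McMahan.
A survey of algorithms and analysis for adaptive online learning.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1403.3465.

\bibitem{MS16}
P.~Mertikopoulos and W.~H. Sandholm.
Learning in games via reinforcement and regularization.
\emph{Mathematics of Operations Research}, 41:1297--1324, 2016.

\bibitem{MZ19}
P.~Mertikopoulos and Z.~Zhou.
Learning in games with continuous action sets and unknown payoff functions.
\emph{Mathematical Programming}, 173:465--507, 2019.

\bibitem{Nes09}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
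\emph{Mathematical Programming}, 120:221--259, 2009.

\bibitem{Pau23}
E.~Pauwels.
On the nature of Bregman functions.
arXiv:2302.02689, 2023.

\bibitem{Roc70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{TJ78}
P.~D. Taylor and L.~B. Jonker.
Evolutionary stable strategies and game dynamics.
\emph{Mathematical Biosciences}, 40:145--156, 1978.

\bibitem{TB91}
P.~Tseng and D.~P. Bertsekas.
Relaxation methods for problems with strictly convex costs and linear constraints.
\emph{Mathematics of Operations Research}, 16:462--481, 1991.

\end{thebibliography}

\end{document}
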